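# Protecting Every Location of a Trace: Near-Optimal Private Release under Temporal Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving user who shares perturbed locations keeps leaking information about places she has already left, because her later reports are correlated with them. Known mechanisms that protect each location against the whole released stream shrink the budget per timestamp or add noise proportional to the mixing time of the mobility model. How much error is actually necessary has remained open.

In this paper, we determine the optimal error of unbiased release, up to logarithmic factors, for every Markov mobility model and every $\epsilon\le1$. First, we define the temporal sensitivity hull and show that its ellipsoidal size $\Gamma$ gives a lower bound of $\Omega(\Gamma/\epsilon)$. Second, we present an online mechanism that nearly attains this bound. It cancels all nonlinear leakage exactly, so the entire stream says no more about any one location than a single private report would. Third, we prove that under every stationary reversible model, temporal correlations cost only polylogarithmic factors, whatever the mixing time. We also show that noise independent of the trace can be polynomially worse than optimal.

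**Keywords:** Location privacy; Temporal correlations; Pufferfish privacy; Sensitivity hull; Signed tree mechanism

## 1. Introduction

Location-based applications collect long streams of reports from each user. Consecutive locations are strongly correlated, and an adversary can learn the correlations from maps and public traffic data.

Xiao and Xiong [1] formalized this setting with a public Markov chain. They hide the current location among the plausible ones and calibrate their planar isotropic mechanism (PIM) to a convex body, the sensitivity hull. Their guarantee covers one release at the moment it is made. They left the guarantee for the whole released stream to future work.

**Gaps in Existing Works.** Two difficulties appear once the adversary reads the whole stream.

I. Suppose a user stays at home for hours. Each report may be private on its own, yet their average reveals the address.

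II. Suppose two users have the same expected position at all times, but one stands still while the other moves back and forth. Noise that hides differences in expected position need not hide the difference in variance, which can identify the place. Higher moments leak in the same way.

Later work controls the accumulated leakage by reducing the budget per timestamp [2], or by adding noise of the order of the mixing time divided by $\epsilon$ [3]. A lazy random walk on a square grid of $m$ cells has mixing time of order $m$, so this cost is large. Optimality is known for restricted classes of mechanisms on binary chains [6, 8]. Ghosh and Kleinberg [5] asked what can be achieved by designing mechanisms directly for a given correlated distribution.

**Contributions.** We answer this question, up to logarithmic factors, for the unbiased release of a Markov trace with $T$ timestamps and $m$ cells.

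First, we introduce the *temporal sensitivity hull*, which records how one location changes the expected value of the whole trace. Its size $\Gamma$ bounds the error from below (Theorem 4.1).

Second, we design the *signed tree mechanism* (STM), which is online and purely $\epsilon$-private. This gives our main result (Theorem 5.3): for every Markov chain and $0<\epsilon\le1$,

$$
\frac{\Gamma}{51\,\epsilon}\;\le\;\text{optimal error}\;\le\;O\!\left(\Gamma\sqrt{\log(mT)}\,\Big(\frac1\epsilon+\log^{3/2}T\Big)\right).
$$

Conditional means therefore determine the cost of privacy, and the leakage in example II can be removed at logarithmic cost. Under approximate privacy the gap does not depend on $m$.

Third, we derive three consequences and extensions.

I. For stationary reversible chains, $\Gamma$ exceeds the size of the one-timestamp hull by only logarithmic factors (Theorem 6.1). On undirected road networks, the mixing-time factor becomes $\mathrm{polylog}(mT)$.

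II. There are chains on which STM has polylogarithmic error, while noise independent of the trace needs error $\Omega(T^{1/4})$ (Theorem 6.2).

III. An analogous characterization holds, offline and under approximate privacy, when any $k$ locations must be protected jointly (Theorem 9.1).

## 2. Preliminaries

A vector $v\in(\mathbb R^d)^T$ has blocks $v_1,\dots,v_T$. We write $v|_J$ for $v$ with the blocks outside $J$ set to zero. The norm $\|\cdot\|$ is Euclidean and $B$ is its unit ball. All implied constants are absolute.

| Symbol | Meaning |
|---|---|
| $X=(X_1,\dots,X_T)$ | true trace |
| $F$ | trace in map coordinates |
| $Z=(z_1,\dots,z_T)$ | released stream |
| $\mu_t(x)$ | change in the expected trace given $X_t=x$ |
| $K,\ \Gamma$ | temporal sensitivity hull and its size |

### 2.1 Mobility Model

The trace is a public Markov chain on a set $\mathcal S$ of $m$ cells, with $T\ge2$. Its initial distribution is arbitrary and its transitions may depend on time. A location or trace is *possible* if it has positive probability.

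A map $f:\mathcal S\to\mathbb R^d$ gives the value to be released, and $F=(f(X_1),\dots,f(X_T))$. For coordinates $d=2$. Other choices of $f$ give histograms or range queries.

### 2.2 Utility Metrics

A mechanism is *unbiased* if $\mathbb E[Z\mid X]=F$. Its error is

$$
\mathrm{Error}=\max_{\mathbf x,\,s}\sqrt{\mathbb E\big[\|z_s-f(x_s)\|^2\mid X=\mathbf x\big]},
$$

where $\mathbf x$ ranges over all possible traces. A mechanism is *online* if it produces $z_t$ from $x_1,\dots,x_t$ and its own randomness. The horizon $T$ is known in advance.

### 2.3 Ellipsoidal Size

For a matrix $A$ with $dT$ rows, let $A_s$ be the $d$ rows of timestamp $s$.

**Definition 2.1 (Ellipsoidal Size).** For a bounded symmetric convex set $K\subset(\mathbb R^d)^T$,

$$
\Gamma(K)=\min\big\{\max_s\|A_s\|_F:\ K\subseteq AB\big\}.
$$

This is a block version of the factorization norm used in [9, 10]. For a polytope with listed vertices, it is given by a semidefinite program in $AA^{\top}$.

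## 3. Privacy Definition

### 3.1 Privacy against the Whole Stream

**Definition 3.1 (Privacy).** A mechanism is $(\epsilon,\delta)$-*private* if, for every timestamp $t$, all locations $x,x'$ possible at $t$, and every event $O$,

$$
\Pr(Z\in O\mid X_t=x)\le e^{\epsilon}\Pr(Z\in O\mid X_t=x')+\delta .
$$

The probability is over the chain and the mechanism. When $\delta=0$ we say $\epsilon$-private.

We assume $0<\epsilon\le1$ throughout. Here $\delta$ is the usual additive slack, unrelated to the $\delta$-location set of [1].

### 3.2 Adversarial Knowledge

The adversary knows the chain and sees all reports, including those after time $t$. By Bayes' rule, $\epsilon$-privacy keeps the posterior probability of each location at each time within a factor $e^{\pm\epsilon}$ of its prior. Section 9 treats adversaries who also know some true locations.

### 3.3 Comparison with Other Definitions

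Definition 3.1 is not new. It is Pufferfish privacy [4] with the time-series secrets of [3] and a single public model. It is also inferential privacy [5] for each $X_t$. The definition in [1] constrains only $z_t$, and not what the other reports say about $X_t$.

### 3.4 Discussion

The guarantee is relative to the stated chain, whereas [3] also allows a family of chains. As usual for local privacy with $\epsilon\le1$, one unbiased report has error at least of the order of the diameter of the protected set. Reports become accurate when averaged over users. Our accuracy bounds hold trace by trace, so the users' traces need not be typical or independent.

## 4. Temporal Sensitivity Hull

### 4.1 Temporal Sensitivity Hull

The hull of [1] consists of differences between locations at one timestamp. Under correlations, a location also changes the expected past and future. For $x$ possible at $t$, let

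$$
\mu_t(x)=\mathbb E[F\mid X_t=x]-\mathbb E F .
$$

**Definition 4.1 (Temporal Sensitivity Hull).**

$$
K=\mathrm{Conv}\{\mu_t(x)-\mu_t(x'):\ 1\le t\le T,\ \ x,x'\text{ possible at }t\},\qquad\Gamma=\Gamma(K).
$$

Averaging over $x'$ shows that $\mu_t(x)\in K$.

**Example 4.1.** Let $f$ take the values $0$ and $1$. For independent locations, $K$ is the $\ell_1$ ball. For a user who never moves, $K$ is the segment between $\pm(1,\dots,1)$. Both have $\Gamma=1$, although their $\ell_1$ radii are $1$ and $T$.

### 4.2 Error Bound

The proof adapts the covariance argument of [9, 10].

**Theorem 4.1 (Lower Bound).** *If $\delta\le\epsilon^2/(dT)$, every unbiased $(\epsilon,\delta)$-private mechanism, online or not, has $\mathrm{Error}\ge\Gamma/(51\epsilon)$.*

*Proof.* Let $\sigma$ be the error. We first show that $\|f(x)-f(x')\|\le6\sigma$ for $x,x'$ possible at the same time $s$. Otherwise the event $\|z_s-f(x)\|\le3\sigma$ has probability at least $8/9$ given $X_s=x$, and at most $1/9$ given $X_s=x'$. This contradicts privacy, since $\delta\le1/2$ and $8/9>e/9+1/2$.

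Hence $V=Z-\mathbb EF$ satisfies $\mathbb E[\|V_s\|^2\mid X]\le37\sigma^2$. Let $\Sigma=\mathbb E VV^{\top}$.

Fix $t$ and $x$. Let $\rho$ be the density of the law of $Z$ given $X_t=x$ with respect to the law of $Z$. Let $\bar\rho$ be $\rho$ clipped to $[e^{-\epsilon},e^{\epsilon}]$. Averaging the privacy inequality over the other location, in both directions, gives $\mathbb E|\rho-\bar\rho|\le2\delta$. By unbiasedness,

$$
\mu_t(x)=\mathbb E[V(\bar\rho-1)]+\mathbb E[V(\rho-\bar\rho)].\tag{1}
$$

Since $|\bar\rho-1|\le2\epsilon$, the inner product of the first term with any $u$ is at most $2\epsilon\sqrt{u^{\top}\Sigma u}$. So that term lies in $2\epsilon\Sigma^{1/2}B$.

Since $|\rho-\bar\rho|\le\rho+1$, Cauchy–Schwarz bounds each block of the second term by $\sqrt{2\delta\cdot74\sigma^2}$. Its total norm is at most $13\epsilon\sigma/\sqrt d$.

Put $A=[\,2\epsilon\Sigma^{1/2},\ (13\epsilon\sigma/\sqrt d)I\,]$. Then $K\subseteq2\sqrt2\,AB$ and $\|A_s\|_F^2\le317\epsilon^2\sigma^2$, so $\Gamma\le51\epsilon\sigma$. ∎

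For a single planar release, $\Gamma$ is comparable to the diameter of the hull. The error $O(\sqrt{\mathrm{Area}}/\epsilon)$ stated for PIM in [1] can therefore hold only for hulls of bounded aspect ratio.

The bound extends to biased mechanisms when reports are aggregated over a large population.

**Corollary 4.1.** *Let $n$ users run the same $\epsilon$-private mechanism, with arbitrary output $Y$, on independent traces drawn from an unknown law $Q$ on possible traces. Suppose that for infinitely many $n$, each coordinate $j$ of $\mathbb E_QF$ has an estimator with mean squared error at most $\sigma_j^2/n$ for all $Q$, where $\sigma_j>0$. Then*

$$
\max_s\Big(\sum_{j\text{ in block }s}\sigma_j^2\Big)^{1/2}\ge\frac{\Gamma}{28\epsilon}.
$$

*Proof.* Let $P$ be the law of the chain. Take $r(X)$ with mean zero under $P$, and put $\kappa=\mathbb E[rF_j]$ and $\bar r=\mathbb E[r\mid Y]$. If $\kappa\ne0$, let $Q=(1+ur)P$ with $u=7\sigma_j/(\kappa\sqrt n)$. This is a probability law for large $n$.

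The two means differ by $7\sigma_j/\sqrt n$. By Chebyshev's inequality, the two laws of the $n$ outputs are at total variation distance at least $7/9$. That distance is at most $\frac12\sqrt{(1+\chi)^n-1}$, where $\chi=u^2\,\mathbb E\bar r^2$ is the $\chi^2$-divergence for one user. Thus $n\chi\ge1$, which means $|\kappa|\le7\sigma_j\sqrt{\mathbb E\bar r^2}$.

By Riesz representation there is a mean-zero $V_j(Y)$ with $\mathbb EV_j^2\le49\sigma_j^2$ and $\mathbb E[rV_j]=\mathbb E[rF_j]$ for all such $r$. So $\mathbb E[V\mid X]=F-\mathbb EF$. Equation (1) with $\delta=0$ now gives $K\subseteq4\epsilon(\mathbb EVV^{\top})^{1/2}B$. ∎

## 5. Location Release Algorithm

### 5.1 Framework

The mechanism attaches a noise vector to each node of a binary tree over time. It releases the public mean trace plus the sum of these vectors. The true trace affects only their signs. We first construct the noise.

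**Definition 5.1 (Scored Noise).** A scored noise consists of a random *seed* $\omega$, distributed as $-\omega$, together with odd functions $N(\omega)\in(\mathbb R^d)^T$ and *scores* $\psi_{t,x}(\omega)\in[-1,1]$ such that $\mathbb E[\psi_{t,x}N]=\mu_t(x)$.

Its *size* is $\nu=\max_s\sqrt{\mathbb E\|N_s\|^2}$. It has *defect* $\beta$ if there are *exact scores* $\psi^\circ_{t,x}$ with $\mathbb E|\psi_{t,x}-\psi^\circ_{t,x}|\le\beta$ and

$$
\mathbb E\big[\psi^\circ_{t,x}\,e^{i\langle\xi,N\rangle}\big]=i\langle\xi,\mu_t(x)\rangle\;\mathbb E\,e^{i\langle\xi,N\rangle}\quad\text{for all }\xi.\tag{2}
$$

**Lemma 5.1.** *There are scored noises with*

*(a) defect $0$ and size $O(\Gamma\sqrt{\log(mT)})$;*

*(b) defect $\beta$ and size $O(\Gamma\sqrt{\log(1/\beta)})$, for any $0<\beta\le1/2$.*

*Proof.* Let $A$ attain $\Gamma$. Index the possible pairs $(t,x)$ by $j$, and write $\mu_j=Au_j$ with $\|u_j\|\le1$. Let $g$ be a standard Gaussian vector.

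(a) We use sparse Laplace smoothing, as in Zou [11]. Let $n=mT$ and $R=4+\sqrt{2\ln n}$. Let the $Y_j$ be independent, each standard Laplace with probability $1/n$ and zero otherwise. Write $u_j=\|u_j\|e_j$ with $e_j$ a unit vector.

The variable $W_j=\langle g,e_j\rangle+Y_j$ has density $q=(1-1/n)\phi+\ell/n$. Here $\phi$ is the standard normal density and $\ell$ is its convolution with the Laplace density. We have $|\ell'|\le\ell$, and Jensen's inequality gives $\ell(y)\ge e^{-|y|}/5$.

For $|y|\le R$, clearly $|q'(y)|\le Rq(y)$. For $|y|>R$, the bound $|y|\le e^{|y|-1}$ gives

$$
|y|\phi(y)e^{|y|}\le\frac{e^{\,1-(|y|-2)^2/2}}{\sqrt{2\pi}}\le\frac1{5n}.
$$

So $|\phi'(y)|\le\ell(y)/n$ and $|q'(y)|\le2q(y)$ there. Thus $|q'|\le Rq$ everywhere.

Take $\omega=(g,(Y_j)_j)$ and

$$
N=RA\Big(g+\sum_jY_je_j\Big),\qquad\psi_j=\psi_j^\circ=-\frac{\|u_j\|}{R}\,\frac{q'(W_j)}{q(W_j)}.
$$

The vector $N$ is $RW_jAe_j$ plus a vector independent of $W_j$. Integration by parts in $W_j$ gives (2). Differentiating (2) at $\xi=0$ gives $\mathbb E[\psi_jN]=\mu_j$. Finally $\mathbb EY_j^2=2/n$, so $\mathbb E\|N_s\|^2\le3R^2\Gamma^2$.

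(b) Let $R=4\sqrt{\ln(3/\beta)}$, $\omega=g$, $N=RAg$ and $\psi^\circ_j=\langle g,u_j\rangle/R$. Then

$$
\theta_j:=\Pr(|\psi_j^\circ|>1/2)\le2e^{-R^2/8}=2\beta^2/9 .
$$

Let $\psi_j$ be $\psi^\circ_j$ clipped to $[-\frac12,\frac12]$ and divided by $1-\theta_j$. Gaussian integration by parts gives both (2) and $\mathbb E[\psi_jN]=\mu_j$. Also $\mathbb E|\psi_j-\psi_j^\circ|\le\sqrt{\theta_j}+\theta_j\le\beta$, and the size is $R\Gamma$. ∎

### 5.2 Signed Tree Mechanism

**Rationale.** If two halves of the trace are released independently, their likelihoods multiply. The cross terms in this product cause the nonlinear leakage. STM first subtracts from each half its leakage about the location where the halves meet. It multiplies the remainders and adds the subtracted terms back. The Markov property then removes the cross terms. A small admixture of pure noise at each level keeps the result positive.

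**Algorithm.** Split $[1,T]$ recursively into nearly equal halves, giving a tree of height $L=\lceil\log_2T\rceil$. An internal node $I$ has left child $I'$, right child $I''$ and *separator* $c=\min I''$. Set

$$
p=\frac1{L+1},\qquad b=\frac p9,\qquad a=\tanh\frac\epsilon2,\qquad w_J=(1-p)^{-\mathrm{depth}(J)}<3 .
$$

Each node $J$ has a seed $\omega_J$. Let $P_0$ be the law under which the seeds are independent copies of $\omega$, and let $\mathbb E_0$ be its expectation. For a trace $\mathbf x$, put

$$
h_J(t)=b\,w_J\,\psi_{t,x_t}(\omega_J),\qquad\text{so that}\quad|h_J(t)|\le p/3 .
$$

At a leaf define $D_{\{s\}}=1+h_{\{s\}}(s)$. At an internal node define

$$
D_I=p+(1-p)\Big[\big(D_{I'}-h_{I'}(c)\big)\big(D_{I''}-h_{I''}(c)\big)+h_{I'}(c)+h_{I''}(c)\Big].\tag{3}
$$

STM draws the seeds with density $D=D_{\mathrm{root}}$ relative to $P_0$, keeps them secret, and releases

$$
Z=\mathbb EF+\frac1aN(\omega_{\mathrm{root}})+\frac1b\sum_{J\ne\mathrm{root}}N(\omega_J)|_J .\tag{4}
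$$

The two factors in (3) use disjoint seeds. So $D$ is a polynomial in the scores, and each monomial contains at most one score of each seed. Scores have mean zero, so integrating out a seed amounts to setting its scores to zero.

**Lemma 5.2.** *For every node, $D_I\ge p/3$ and $\mathbb E_0D_I=1$. Integrating out the seeds of $I''$ and its descendants turns $D_I$ into $p+(1-p)D_{I'}$. The same holds with the children exchanged.*

*Proof.* The lower bound holds at leaves. Inductively both factors in (3) are nonnegative, so $D_I\ge p-2p/3$. If all scores in a subtree are zero, its $D$ equals $1$. This gives $\mathbb E_0D_I=1$. Substituting $D_{I''}=1$ and $h_{I''}=0$ in (3) gives the last claim. ∎

> **Algorithm 1: Signed Tree Mechanism**
>
> At each timestamp $t=1,\dots,T$:
>
> 1. For each node $J$ with $\min J=t$, from largest to smallest:
>    - Let $r(\omega)$ be the value of $D$ at $\omega_J=\omega$, divided by its value with $\omega_J$ integrated out. In both, earlier seeds are fixed and later seeds are integrated out.
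>    - Draw a fresh $\omega$. Set $\omega_J=\omega$ with probability $r(\omega)/2$, and $\omega_J=-\omega$ otherwise.
> 2. Release block $t$ of (4).

**Privacy and Performance Analysis.** We start with accuracy.

**Theorem 5.1.** *Algorithm 1 is online and draws the seeds with density $D$. It is unbiased, and $\mathrm{Error}\le\nu\sqrt{a^{-2}+Lb^{-2}}$.*

*Proof.* Integrate out all seeds with $\min J>t$. We claim that if $\min I\le t$, the resulting $D_I$ depends on the trace only through $x_1,\dots,x_t$. This is clear at leaves. If the separator satisfies $c\le t$, it follows from (3) by induction. If $c>t$, it follows by induction from Lemma 5.2. So $r$ can be computed at time $t$, and block $t$ of (4) uses only seeds already drawn.

The function $r$ is the conditional density of $\omega_J$ given the earlier seeds. It is nonnegative and equals $1$ plus an odd function. Hence $r(\omega)+r(-\omega)=2$ and $0\le r\le2$. The sign flip produces the density $r(\omega)/2+1-r(-\omega)/2=r(\omega)$, as required.

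Now fix $s$ and integrate out all seeds of nodes not containing $s$. Applying Lemma 5.2 from the leaf upward leaves the density $1+b\,\psi_{s,x_s}(\omega_{\{s\}})$. Therefore

$$
\mathbb E[z_s\mid X=\mathbf x]=\mathbb Ef(X_s)+\mu_s(x_s)_s=f(x_s).
$$

When all seeds change sign, $\|z_s-\mathbb Ef(X_s)\|^2$ is unchanged and the score changes sign. The expectation of this squared norm is thus the same as under $P_0$, which is at most $\nu^2(a^{-2}+Lb^{-2})$. The variance of $z_s$ is no larger. ∎

Given $A$ and the vectors $u_j$, the algorithm uses polynomially many real operations and samples. Its privacy rests on the following identity.

**Lemma 5.3 (Exact Cancellation).** *Let $y_s$ be any complex function of $X_s$, and let $y_J=\sum_{s\in J}y_s$. Define $\widehat D_I$ by the same recursion as $D_I$, with $h_J(t)$ replaced by $w_J\,\mathbb E[y_J\mid X_t]$. Then for every node $I$ and every $t\in[1,T]$,*

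$$
\mathbb E[\widehat D_I\mid X_t]=1+w_I\,\mathbb E[y_I\mid X_t].
$$

*Proof.* At a leaf, $\widehat D_{\{s\}}=1+w_{\{s\}}y_s$, and the claim holds. Consider an internal node. Write $w=w_{I'}=w_{I''}$, and put

$$
H'=w\,\mathbb E[y_{I'}\mid X_c],\qquad C'=\widehat D_{I'}-H',
$$

with $H''$ and $C''$ defined likewise. The induction hypothesis at time $c$ gives

$$
\mathbb E[C'\mid X_c]=\mathbb E[C''\mid X_c]=1 .
$$

Moreover, $C'$ is a function of $X_1,\dots,X_c$, and $C''$ is a function of $X_c,\dots,X_T$.

Suppose $t\le c$. The Markov property gives $\mathbb E[C'C''\mid X_1,\dots,X_c]=C'$. It also gives $\mathbb E[H''\mid X_t]=w\,\mathbb E[y_{I''}\mid X_t]$. Using the induction hypothesis at time $t$,

$$
\mathbb E[C'C''+H'+H''\mid X_t]=\mathbb E[\widehat D_{I'}+H''\mid X_t]=1+w\,\mathbb E[y_I\mid X_t].
$$

If $t>c$, condition on $X_c,\dots,X_T$ instead and exchange the two children. The same formula results. Since $(1-p)w=w_I$, the claim follows from (3). ∎

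**Theorem 5.2.** *If the noise has defect $\beta\le1/(16T)$, STM is $(\epsilon,16T\beta)$-private. If $\beta=0$, then for every event $O$,*

$$
\Pr(Z\in O\mid X_t=x)=\mathbb E_0\big[(1+a\,\psi_{t,x}(\omega_{\mathrm{root}}))\,\mathbf 1_{Z\in O}\big].\tag{5}
$$

Equation (5) says that, given $X_t$, the whole stream can be simulated from one randomized response about $X_t$. This holds for every $t$.

*Proof.* Let $D^\circ$ be $D$ with exact scores in place of scores. Fix $\xi$ and let $y_s=i\langle\xi_s,f(X_s)-\mathbb Ef(X_s)\rangle$, so that

$$
\mathbb E[y_J\mid X_t=x]=i\langle\xi|_J,\mu_t(x)\rangle .
$$

The function $e^{i\langle\xi,Z\rangle}$ factors over the seeds, which are independent under $P_0$. Apply (2) to each monomial of $D^\circ$, with frequency $\xi|_J/b$ at seed $J$. Each $h_J(t)$ is thereby replaced by $w_J\mathbb E[y_J\mid X_t]$. So, for each trace,

$$
\mathbb E_0\big[D^\circ e^{i\langle\xi,Z\rangle}\big]=\widehat D_{\mathrm{root}}\;\mathbb E_0e^{i\langle\xi,Z\rangle}.
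$$

Average over traces given $X_t=x$. By Lemma 5.3 and then (2) at the root seed, the result is

$$
\big(1+i\langle\xi,\mu_t(x)\rangle\big)\,\mathbb E_0e^{i\langle\xi,Z\rangle}
=\mathbb E_0\big[(1+a\,\psi^\circ_{t,x}(\omega_{\mathrm{root}}))\,e^{i\langle\xi,Z\rangle}\big].
$$

Finite signed measures are determined by their Fourier transforms. Hence (5) holds with exact scores on both sides, which proves (5) when $\beta=0$. The right side of (5) lies between $(1-a)P_0(Z\in O)$ and $(1+a)P_0(Z\in O)$, and $(1+a)/(1-a)=e^\epsilon$. This proves $\epsilon$-privacy in that case.

For $\beta>0$, fix a trace and let $\kappa_J=\mathbb E_0|D_J-D_J^\circ|+\beta/6$. Passing to exact scores changes each $h_J$ by at most $\beta/6$ in $L^1$. It therefore changes the factor $D_J-h_J(c)$ by at most $\kappa_J$. At leaves $\kappa_J\le\beta$. The two factors in (3) are independent, nonnegative and of mean one, so

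$$
1+\kappa_I\le(1+\kappa_{I'})(1+\kappa_{I''})+\beta/2\le(1+\kappa_{I'})(1+\kappa_{I''})(1+\beta).
$$

Thus $1+\kappa_{\mathrm{root}}\le(1+\beta)^{2T-1}$. Including the error of the root score, (5) holds up to $(1+\beta)^{2T}-1\le4T\beta$. The additive slack in Definition 3.1 is then at most $(1+e^\epsilon)4T\beta\le16T\beta$. ∎

**Theorem 5.3 (Optimal Error).** *For every Markov chain, every $f$ and every $0<\epsilon\le1$:*

*(a) There is an online, unbiased, $\epsilon$-private mechanism with*

$$
\mathrm{Error}=O\big(\Gamma\sqrt{\log(mT)}\,(\epsilon^{-1}+\log^{3/2}T)\big).
$$

*(b) For $0<\delta\le1$, there is an online, unbiased, $(\epsilon,\delta)$-private mechanism with*

$$
\mathrm{Error}=O\big(\Gamma\sqrt{\log(T/\delta)}\,(\epsilon^{-1}+\log^{3/2}T)\big).
$$

*(c) For $0\le\delta\le\epsilon^2/(dT)$, no unbiased $(\epsilon,\delta)$-private mechanism has error below $\Gamma/(51\epsilon)$.*

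*Proof.* Combine Theorems 5.1 and 5.2 with Lemma 5.1, taking $\beta=0$ in (a) and $\beta=\delta/(16T)$ in (b). Part (c) is Theorem 4.1. ∎

## 6. Evaluation on Mobility Models

We now evaluate these bounds analytically.

### 6.1 Reversible Models

Let the chain be stationary and reversible, with transition matrix $M$ and smallest stationary probability $\pi_{\min}>0$. Let $\Gamma_0$ be the least $\|A_0\|_F$ such that $A_0B$ contains the one-timestamp hull $\mathrm{Conv}\{f(x)-f(x')\}$ of [1]. Clearly $\Gamma\ge\Gamma_0$. In the plane, $\Gamma_0$ is within a factor $\sqrt2$ of the diameter of the map.

We use a theorem of Kiefer and Wolfowitz [15]. *For any space $V$ of real functions on a finite set, there is a probability measure under which $V$ has an orthonormal basis $(e_i)$ with $\sum_ie_i(s)^2\le\dim V$ at every point $s$.*

**Theorem 6.1.** *For every stationary reversible chain, $\Gamma=O\big(\Gamma_0\log T\sqrt{\log(T/\pi_{\min})}\big)$. Hence STM is $\epsilon$-private with*

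$$
\mathrm{Error}=O\big(\Gamma_0\,\log T\,\log(T/\pi_{\min})\,(\epsilon^{-1}+\log^{3/2}T)\big).
$$

*Proof.* Extending the horizon cannot decrease $\Gamma$, so assume $T=2^L$. Write $f(x)-\mathbb Ef=A_0\bar f(x)$ with $\|\bar f(x)\|\le1$. By reversibility,

$$
\mu_t(x)_s=A_0\,(M^{|s-t|}\bar f)(x).
$$

Let $n=1+\lceil\frac12\log_2(T/\pi_{\min})\rceil$. For a dyadic interval $J$, let $V_J$ be the span on $J$ of the functions $s^r$ and $(-1)^ss^r$, $0\le r<n$.

Fix $t$ and $x$. Partition $[1,T]$ into the maximal dyadic intervals that are singletons or lie at distance at least $2|J|$ from $t$. The parent of such an interval lies at distance less than $4|J|$ from $t$. So the partition has at most ten intervals of each length.

On a non-singleton interval $J$ of the partition, $|s-t|=k_0+j$ with $k_0\ge2|J|$ and $0\le j<|J|$, and $j$ is affine in $s$. For $\lambda=1-u\in[0,1]$,

$$
\lambda^{k_0+j}=\sum_{r\ge0}\lambda^{k_0}\binom jr(-u)^r .
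$$

Term $r$ has absolute value at most $e^{-2|J|u}(|J|u)^r/r!\le2^{-r}$. Keeping the terms $r<n$ approximates $s\mapsto\lambda^{|s-t|}$ within $2^{1-n}$ by an element of $V_J$. The factor $(-1)^s$ extends this to $\lambda\in[-1,0)$. On singletons no approximation is needed.

Apply these approximations to the eigenvalues of $M$, which is self-adjoint on $L^2(\pi)$. Evaluation at $x$ has norm at most $\pi_{\min}^{-1/2}$ on that space. We obtain

$$
(M^{|s-t|}\bar f)(x)=G(s)+\zeta_s,\qquad\|\zeta_s\|\le2^{1-n}\pi_{\min}^{-1/2}\le T^{-1/2},
$$

where the coordinates of $G$ belong to $V_J$ on each interval $J$ of the partition. In particular $\|G(s)\|\le2$.

Fix a Kiefer–Wolfowitz basis $(e_{J,i})$ of every $V_J$. On each interval of the partition, the coefficients $v_{J,i}\in\mathbb R^d$ of $G$ satisfy $\sum_i\|v_{J,i}\|^2\le4$. Set $v_{J,i}=0$ for the other dyadic intervals. Define a linear map, independent of $t$ and $x$, by

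$$
A(v,\zeta)_s=A_0\Big(\zeta_s+\sum_{J\ni s}\sum_ie_{J,i}(s)\,v_{J,i}\Big).
$$

Then $\|A_s\|_F^2\le(1+2n(L+1))\Gamma_0^2$. Every $\mu_t(x)$ has a preimage of squared norm at most $1+40(L+1)$. Hence $\Gamma=O(\Gamma_0L\sqrt n)$. The error bound follows from Theorem 5.3 and $m\le1/\pi_{\min}$. ∎

The stationary simple or lazy random walk on a connected simple graph has $\pi_{\min}\ge m^{-2}$. On any such road network, releasing the entire trace therefore costs only a $\mathrm{polylog}(mT)$ factor more error than releasing one location.

### 6.2 Comparison with Additive Noise

Let $q\ge4$ be a power of two and $T=q-1$. Let $u_1$ be uniform in the field $\mathbb F_q$, and let $u_{s+1}=\alpha u_s$ for a generator $\alpha$ of $\mathbb F_q^\times$. With $\mathrm{Tr}:\mathbb F_q\to\{0,1\}$ the field trace, the variables $\chi_s=(-1)^{\mathrm{Tr}(u_s)}$ are the distinct nontrivial characters of $u_1$. They are orthonormal and have mean zero.

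This chain shows that Theorem 6.1 needs reversibility. Take $F=(\chi_s)_s$, and write $F=Ay(u_1)$ with $\|y\|\le1$ and $A$ attaining $\Gamma$. By Bessel's inequality, $T=\sum_sA_s\mathbb E[\chi_sy]\le\Gamma\sqrt T$, so $\Gamma\ge\sqrt T$.

A variant realizes example II. Let $X_s=(u_s,\eta_s)$ with independent uniform signs $\eta_s$, and let $f(u,\eta)=\eta\,\mathrm{Tr}(u)\in\{-1,0,1\}$.

**Theorem 6.2.** *On this chain, STM is $\epsilon$-private with error $O(\epsilon^{-1}\sqrt{\log T}+\log^2T)$. Every $\epsilon$-private mechanism $Z=F+N$ with $N$ independent of the trace has*

$$
\max(1,\mathrm{Error})\ge T^{1/4}/\sqrt{24\epsilon},
$$

*however $N$ is correlated over time.*

*Proof.* Here $\mu_t(x)$ equals $f(x)$ in coordinate $t$ and zero elsewhere, so $\Gamma\le2$. Also $m=2q$. Theorem 5.3 gives the first claim.

For the second, let $\sigma=\max(1,\mathrm{Error})$. Then $\gamma_s=\mathbb E\cos(N_s/\sigma)\ge1/2$, and

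$$
\mathbb E[\chi_s\cos(z_s/\sigma)]=\tfrac12\gamma_s\big(1-\cos(1/\sigma)\big)\ge\frac1{12\sigma^2}.
$$

By Cauchy–Schwarz, $\mathbb E\big(\mathbb E[\chi_s\mid Z]^2\big)\ge1/(144\sigma^4)$ for each $s$.

Privacy at time $1$ keeps the posterior density of $u_1$, relative to the uniform law, within $2\epsilon$ of $1$. Bessel's inequality gives $\sum_s\mathbb E[\chi_s\mid Z]^2\le4\epsilon^2$. Hence $T\le576\epsilon^2\sigma^4$. ∎

## 7. Related Works

### 7.1 Location Privacy

Geo-indistinguishability [16] and PIM [1] protect individual releases. Cao et al. [2] quantify how leakage accumulates forward and backward in time. The Wasserstein and Markov Quilt mechanisms [3] add noise independent of the data, so Theorem 6.2 applies to them.

Chakrabarti et al. [6] optimize independent perturbations of a binary chain under Bayesian differential privacy. Ye et al. [7] and Massny et al. [8] study optimal disclosure when one designated state must be hidden. Benvenuti and Hale [17] privatize trajectories online under differential privacy, aiming at outputs that are typical for the chain. We know of no earlier characterization, for general chains, of the error of releasing the trace under Definition 3.1.

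### 7.2 Differential Privacy

For a single timestamp, the role of factorization norms in local privacy is due to Edmonds, Nikolov and Ullman [9] and Nikolov and Tang [10]. These are the closest results to Theorem 5.3. Applied to a whole trace, they protect it as one record and pay for the hull of all possible traces. For independent bits this costs order $\sqrt T$, although $\Gamma=1$.

Several ingredients of STM are known. Binary trees of noise come from [12, 13], and encoding data in the sign of a random vector appears in [14]. The smoothing in Lemma 5.1(a) appears in [11]. The low-rank approximation of powers behind Theorem 6.1 is classical; see [18]. The new ingredients are the recursion (3) and Lemma 5.3.

## 8. Conclusion and Future Work

The temporal sensitivity hull determines, up to logarithmic factors, the optimal error of unbiased location release when every location must stay private against the whole stream. An online mechanism attains this error. For stationary reversible models it does not depend on the mixing time.

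We have not determined which logarithmic factors are necessary. Other open directions are large $\epsilon$, transition matrices known only approximately, and an online version of Theorem 9.1.

## 9. Additional Material

### 9.1 Protecting Several Locations Jointly

Call a mechanism *private for $k$ timestamps* if Definition 3.1 holds with $X_t$ replaced by $X_U=(X_t)_{t\in U}$, for every $U$ with $|U|\le k$. This covers adversaries who know $k-1$ true locations. The case $k=T$ is local differential privacy of the entire trace.

Define $\mu_U$, the hull $K_k$ and its size $\Gamma_k$ as in Definition 4.1, using these sets $U$.

**Theorem 9.1.** *Let $2\le k\le T$ and $0<\delta\le\epsilon^2/(dT)$. The optimal error of unbiased offline mechanisms that are $(\epsilon,\delta)$-private for $k$ timestamps lies between*

$$
\frac{\Gamma_k}{51\epsilon}\qquad\text{and}\qquad O\Big(\frac{\Gamma_k}{\epsilon}\,\log T\sqrt{\log(T/\delta)}\Big).
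$$

*Proof.* The proof of Theorem 4.1, with $X_U$ in place of $X_t$, gives the lower bound. We prove the upper bound in four steps.

**Decomposition.** Arrange the timestamps in a balanced binary search tree with at most $L+1$ levels. The subtree of node $c$ is an interval $J_c$. Let $\partial c$ be the set of at most two timestamps adjacent to $J_c$; these are ancestors of $c$. Put

$$
\Delta_c=\mathbb E[F\mid X_{\partial c},X_c]-\mathbb E[F\mid X_{\partial c}].
$$

By the Markov property, $\Delta_c$ is supported on $J_c$ and has mean zero given all locations outside $J_c$. On $J_c$, conditioning on $\partial c$ is equivalent to conditioning on all proper ancestors of $c$. Telescoping from the root to each timestamp gives $F-\mathbb EF=\sum_c\Delta_c$.

**Size of the terms.** Let $A$ attain $\Gamma_k$. Form $A_c$ from three copies of $A$ side by side, with rows zeroed outside $J_c$, $J_c\cap[1,c]$ and $J_c\cap(c,T]$ respectively. Let $u_c=A_c^+\Delta_c$, where $+$ denotes the pseudoinverse. We claim that $A_cu_c=\Delta_c$, and that $\sum\|u_c\|^2\le20$ over any set of at most $k$ nodes of one level.

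Suppose $k=2$. On each side of $c$ within $J_c$, the first expectation in $\Delta_c$ depends on at most two locations. So $\Delta_c$ is a sum of three vectors of $K_2$, restricted to the three intervals above. Hence $\|u_c\|^2\le3$.

Suppose $k\ge3$. Split the nodes into at most five groups of size at most $k/3$. For a subset $H$ of a group, let $U=\bigcup_{c\in H}\partial c$. Then

$$
\sum_{c\in H}\Delta_c=\mu_{U\cup H}(X_{U\cup H})-\mu_U(X_U)\in K_k,
$$

because $\mu_U(X_U)$ is an average of values of $\mu_{U\cup H}$. Every signed sum over the group therefore lies in $2AB$. Averaging over signs gives $\sum\|A^+\Delta_c\|^2\le4$ on each group. Since $(A^+\Delta_c,0,0)$ is a preimage of $\Delta_c$ under $A_c$, the claim follows.

**Mechanism.** Let $R=C\sqrt{(L+1)\ln(T/\delta)}/\epsilon$, with $C$ a large constant. Let $P_0$ be the law of independent standard Gaussian vectors $g_c$. Put $\psi_c^\circ=\langle g_c,u_c\rangle/R$, and obtain $\psi_c$ by clipping and rescaling as in Lemma 5.1(b). Draw $(g_c)$ with density $\prod_c(1+\psi_c)$, and release

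$$
Z=\mathbb EF+R\sum_cA_cg_c .
$$

Given the trace, the terms $RA_cg_c$ are independent with means $\Delta_c$. Their second moments are as under $P_0$, because $\psi_c$ is odd. So the mechanism is unbiased, with error at most $R\,\Gamma_k\sqrt{2(L+1)}$.

**Privacy.** For large $C$ we have $|\psi_c|\le\min(\frac34,2|\psi_c^\circ|)$ and $\mathbb E_0|\psi_c-\psi^\circ_c|\le\delta/(100T)$. Exchanging the scores and the exact scores in the density, or in any subproduct, changes it by at most $\delta/50$ in $L^1$.

Fix $U$ with $|U|\le k$. Let $\bar U$ consist of $U$ and its ancestors; it has at most $k$ nodes per level. Average out the other nodes, deepest first. When $c$ is removed, no other remaining factor depends on a location in $J_c$, and $\psi_c^\circ$ is linear in $\Delta_c$. Hence

$$
\mathbb E\Big[\prod_c(1+\psi^\circ_c)\,\Big|\,X_{\bar U}\Big]=\prod_{c\in\bar U}(1+\psi_c^\circ).
$$

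So the law of $(g_c)$ given $X_U$ is within $\delta/25$ in $L^1$ of a mixture of densities $\rho=\prod_{c\in\bar U}(1+\psi_c)$.

For each such $\rho$,

$$
v:=\sum_{c\in\bar U}\mathbb E_0(\psi_c^\circ)^2\le\frac{20(L+1)}{R^2}=\frac{20\epsilon^2}{C^2\ln(T/\delta)}.
$$

Also $|\ln\rho|\le|\sum\psi_c|+2\sum\psi_c^2$, with sums over $\bar U$. Under $P_0$, the first sum is subgaussian with variance proxy $4v$. The second is at most $4v$ times the largest of $T$ squared standard Gaussians. For large $C$, therefore, $|\ln\rho|\le\epsilon/2$ outside an event of $P_0$-probability at most $(\delta/25)^2$. Since $\mathbb E_0\rho^2\le e^{4v}\le2$, that event has probability at most $2\delta/25$ under $\rho$.

Thus, for every event $O$ and any two possible values $x,x'$ of $X_U$,

$$
\Pr(O\mid x)\le e^{\epsilon/2}P_0(O)+\frac{3\delta}{25},\qquad
P_0(O)\le e^{\epsilon/2}\Big(\Pr(O\mid x')+\frac\delta{25}\Big)+\frac\delta{25}.
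$$

Combining the two inequalities gives $(\epsilon,\delta)$-privacy. ∎
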